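\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cO}{\mathcal{A}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hM}{\widehat M}
\newcommand{\hT}{\widehat T}
\newcommand{\hs}{\hat\sigma}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[1]{\langle#1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}

\title{The Computational Sample Complexity of One-hidden-layer\\ Neural Networks with Orthogonal Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

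\begin{document}
\maketitle

\begin{abstract}
We study how many samples an efficient algorithm needs to learn a network $y=\sum_{i\le m}a_i\sigma(b_i^\top x)+\xi$ with Gaussian input $x\in\R^d$, orthonormal hidden weights $b_i$, Gaussian noise $\xi$, and an activation such as ReLU. We give an explicit threshold for each neuron, which depends on how closely the other output weights crowd around its own. A polynomial-time algorithm learns the neuron above its threshold, and predictors of degree $d^{\Omega(1)}$ in the labels fail below it. The two sides match up to a factor $d^{\eps}$ for every $\eps>0$. In particular:
\begin{enumerate}
\item For equal output weights the threshold is $md+m^3$, although about $md$ samples suffice with unlimited computation.
\item For random output weights of comparable size it is $md+m^{7/3}$.
\item For power-law output weights the learning curve changes its exponent after $d^{3/4}$ neurons have been learned, for purely computational reasons.
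\end{enumerate}
The algorithm combines the second and fourth Hermite moments through an eigenvector localization theorem. The lower bound rests on an estimate of the joint cumulants of a network under a random rotation.
\end{abstract}

\section{Introduction}

Changing the training objective can make a learning problem tractable. Ge, Lee and Ma~\cite{GLM} showed this for one-hidden-layer networks by designing an objective without spurious local minima. Their sample bound is an unspecified polynomial, and in their simulations the new objective needed far larger batches than the squared loss.

Is this a defect of one objective, or does efficient learning itself cost extra data? We answer this question in the orthogonal model of their main theorem, with hardness understood in the low-degree framework. We find a number $n_i^\star$ for each neuron such that

\smallskip
\noindent [a] a polynomial-time algorithm learns neuron $i$ from slightly more than $n_i^\star$ samples, and

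\smallskip
\noindent [b] with slightly fewer samples, neuron $i$ contributes to the error of every low-degree predictor.

\subsection{Setup and known issues}

We observe $n$ independent samples from the model
\begin{equation}\label{eq:model}
y=f(x)+\xi,\qquad f(x)=\sum_{i=1}^m a_i\sigma(b_i^\top x),
\end{equation}
where $x\sim\N(0,\Id_d)$ and $\xi\sim\N(0,\Delta)$ are independent. The noise variance $\Delta>0$ is an arbitrary constant. The vectors $b_1,\dots,b_m$ are orthonormal. The output weights are nonzero, may have any signs, and satisfy $\sum_i a_i^2=1$. The risk of a predictor $\hat f$ is $\mathcal R(\hat f)=\E_x(\hat f(x)-f(x))^2$.

Let $\hs_q$ be the $q$-th Hermite coefficient of $\sigma$. We assume that $\sigma$ is Lipschitz, that $\sigma(t)-\sigma(-t)$ is linear, and that $\hs_2\hs_4\ne0$. This covers ReLU, leaky ReLU, the absolute value, softplus and GELU.

The network has about $md$ parameters, and about that many samples determine it. Efficient methods work with the moments
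\begin{equation}\label{eq:moments}
M=\sum_i a_ib_ib_i^\top,\qquad T=\sum_i a_ib_i^{\otimes4}.
\end{equation}
Each has a weakness. The matrix $M$ is cheap to estimate, but it cannot separate neurons whose output weights are close. The tensor $T$ separates all neurons, but it is expensive to estimate in the norms that decomposition algorithms require.

\subsection{Our contributions}

We show that the trade-off between these two moments determines the sample complexity. Our algorithm uses $M$ to confine each neuron to a small subspace, and decomposes $T$ inside that subspace (Theorem~\ref{thm:upper}). Our lower bound shows that higher moments and polynomial transformations of the labels cannot improve the exponent (Theorem~\ref{thm:lower}).

At width $m=d$ the statistical threshold is $d^2$. The computational threshold is $d^3$ for equal output weights, which is the case simulated in~\cite{GLM}, and $d^{7/3}$ for random ones. So a polynomial gap appears for a ReLU network with positive output weights and a perfectly conditioned hidden layer.

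\subsection{Related work}

Polynomial sample bounds are known for tensor methods~\cite{JSA,ZSJBD}, for landscape design~\cite{GLM}, and for over-parameterized gradient descent~\cite{LMZ}. Positive combinations of arbitrary ReLUs were recently shown to be learnable in polynomial time~\cite{DDWZ,Zheng}. These works do not determine the dependence on the width. For a fixed number of relevant directions, sharp exponents in $d$ are given in~\cite{DLB}. For growing width, the analyses of gradient descent in~\cite{OSSW,RNWL} concern activations without low-order Hermite terms, and~\cite{BEVW} concerns the quadratic activation. Our thresholds come from the interaction of the two orders.

The closest work on the hardness side is by Barbier et al.~\cite{BCNPS}. They study Gaussian weights with $m\asymp d$ and $n\asymp d^2$ by methods of statistical physics, and give evidence that practical algorithms fail to find individual neurons. Mondelli and Montanari~\cite{MM} derive hardness from overcomplete tensor decomposition, at widths much larger than $d$. To our knowledge, matching exponents for a gap in model~\eqref{eq:model} were not known.

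Our lower bound starts from the cumulant method of Schramm and Wein~\cite{SW}. Related low-degree analyses treat tensor decomposition~\cite{Wein} and invariant tensor models~\cite{KMW}. Our localization theorem adapts the local law method~\cite{BK}; the corresponding behavior of deformed Wigner matrices is known~\cite{vSW,Benigni}. The rounding step follows Ma, Shi and Steurer~\cite{MSS} and Schramm and Steurer~\cite{SS}. The suggestion to use the second and fourth moments together appears in~\cite{GLM}.

\subsection{Notation}

We write $\He_q$ for the probabilists' Hermite polynomials and tensors, and $h_q=\He_q/\sqrt{q!}$. By assumption,
\[
\sigma=\hs_0+\hs_1h_1+\hs_2h_2+\sigma_{\ge4},
\]
where $\sigma_{\ge4}$ is even. We complete the $b_i$ to an orthonormal basis and set $a_j=0$ for $m<j\le d$. The symbols $\norm\cdot$, $\norm\cdot_F$ and $\norm\cdot_{L^p}$ denote the Euclidean or spectral norm, the Frobenius norm, and the norm of a random variable. For a fourth-order tensor, $\norm\cdot_{2,2}$ and $\norm\cdot_{1,3}$ are the spectral norms of its square and rectangular flattenings. Joint cumulants are denoted by $\kappa$, and $\ii=\sqrt{-1}$. Constants may depend on $\sigma$ and $\Delta$, and $d$ is large in terms of all fixed parameters.

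\section{Main Results}

\subsection{A threshold for each neuron}

Let $N_i(r)=|\{j\le m:|a_j-a_i|\le r\}|$. With the convention $1/0=\infty$, define
\begin{equation}\label{eq:threshold}
n_i^\star=\max\left\{\frac d{a_i^2},\ \ \max_{r\ge0}\,\min\left(\frac{N_i(r)}{r^2},\frac{N_i(r)^2}{a_i^2}\right)\right\}.
\end{equation}
Fix $\eps\in(0,1)$ and $A>1$, and let $d\le n\le d^A$. The sets of easy and hard neurons are
\[
\mathcal E=\{i\le m:n\ge d^{\eps}n_i^\star\},\qquad \mathcal H=\{i\le m:n\le d^{-\eps}n_i^\star\}.
\]

\begin{theorem}\label{thm:upper}
There is a polynomial-time algorithm, which does not know $m$ or $a$, with the following guarantee. With probability at least $1-d^{-10}$ it returns
\begin{enumerate}
\item at most $m$ unit vectors, including for each $i\in\mathcal E$ a vector $v$ with $\min_\pm\norm{v\pm b_i}^2\le d^{1+\eps/2}/(na_i^2)$;
\item a predictor $\hat f$ with
\[
\mathcal R(\hat f)\le C\sum_{i\notin\mathcal E}a_i^2+(1+|\mathcal E|)\frac{d^{1+\eps/2}}n.
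\]
\end{enumerate}
\end{theorem}

With unlimited computation, the same guarantee holds with $n_i^\star$ replaced by $d/a_i^2$ (Lemma~\ref{lem:search}). The next theorem shows that the other term in~\eqref{eq:threshold} is needed by low-degree methods.

A predictor has \emph{degree $D$} if $\hat f(x)$ is a polynomial of degree at most $D$ in the labels $y_1,\dots,y_n$. Its coefficients may be arbitrary measurable functions of $x$, of all training inputs, and of $a$. For example, kernel ridge regression has degree one.

\begin{theorem}\label{thm:lower}
Let $(b_i)$ be uniformly random. Assume that $m\le d/2$, or that $\max_{i,j\le m}|a_i/a_j|$ is bounded by a constant. There is $c=c(\sigma)>0$ such that every predictor of degree at most $d^{c\eps}$ satisfies
\[
\E\,\mathcal R(\hat f)\ge\frac{\hs_4^2}3\sum_{i\in\mathcal H}a_i^2.
\]
If $na_i^2\ge d$ for all $i\le m$, the factor $\hs_4^2/3$ can be replaced by $(1-o(1))\sum_{q\ge4}\hs_q^2$.
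\end{theorem}

Theorem~\ref{thm:lower} is unconditional for its class of predictors. Like other low-degree bounds, it is evidence, and not a proof, that all polynomial-time algorithms fail. We do not claim that the algorithm of Theorem~\ref{thm:upper} is itself a polynomial.

\subsection{Equal, random and power-law output weights}

\begin{corollary}\label{cor:examples}
\begin{enumerate}
\item If all $a_i$ are equal, then $n_i^\star\asymp md+m^3$ for all $i$.
\item If $a$ is proportional to a vector of independent uniform variables on $[1,2]$, then $n_i^\star\asymp md+m^{7/3}$ for all $i$, with probability tending to one as $m\to\infty$.
\item Let $m=\lfloor d/2\rfloor$ and $a_i\propto i^{-\beta}$ with $\beta>1/2$. Let $n=d^\gamma$ for a fixed $\gamma\in(1,2\beta+4/3)$. For small $\eps$, the risk bounds in both theorems equal
\[
\max\left\{(d/n)^{\frac{2\beta-1}{2\beta}},\ n^{-\frac{2\beta-1}{2\beta+4/3}}\right\}
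\]
up to a factor $d^{O(\eps)}$. Unlimited computation achieves the first term, up to the same factor.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first claim, $N_i(r)=m$ for all $r$. For the second, Chernoff bounds give $N_i(r)\asymp m^{3/2}r$ for all $i$, uniformly while $\log^2m\le m^{3/2}r\le m$. The two terms of the minimum in~\eqref{eq:threshold} are then of order $m^3/N_i(r)$ and $mN_i(r)^2$. They balance at $N_i(r)\asymp m^{2/3}$, and radii outside this range give smaller values.

For the third, $N_i(r)\asymp1+ir/a_i$ when $r\le a_i/2$, and larger radii contribute at most $4d/a_i^2$. Hence $n_i^\star\asymp i^{2\beta}(d+i^{4/3})$. Let $k$ solve $n=k^{2\beta}(d+k^{4/3})$, so that $k\le d^{1-\Omega(1)}$. Then $\sum_{i>k}a_i^2\asymp k^{1-2\beta}$ and $kd/n\le k^{1-2\beta}$. The last statement follows from Lemma~\ref{lem:search} in the same way.
\end{proof}

In the first two cases, the risk tends to zero above the threshold and stays bounded away from zero below it. For $m=d$ we even get the exact height of the plateau. When $d^{2+\eps}\le n\le d^{-\eps}\min_in_i^\star$, the best low-degree risk tends to $\sum_{q\ge4}\hs_q^2$, which is $(\pi-3)/(4\pi)$ for ReLU. Indeed, the empirical Hermite coefficients of the centered labels estimate the quadratic part of $f$ with error $O(d^2/n)$.

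\section{Overview: Localization and Cumulants}

This section is informal, and the proofs do not rely on it.

\subsection{Where does the threshold come from?}

Each entry of $M$ and $T$ is observed with noise of size $n^{-1/2}$. Suppose we are told the span of $W$ neurons whose output weights lie within $r$ of $a_i$. On this span, $M$ differs from a multiple of the identity by at most $r$, and its noise has norm $\sqrt{W/n}$. So $M$ helps only if $n\gtrsim W/r^2$. The square flattening of $T$ has signal $|a_i|$ and noise $W/\sqrt n$, so $T$ helps only if $n\gtrsim W^2/a_i^2$. Formula~\eqref{eq:threshold} asks that one of the two helps at every scale.

The algorithm is not told these spans. A spectral norm bound locates $b_i$ only in an eigenvalue window of width $\sqrt{d/n}$, which would give $d^{5/2}$ in place of $d^{7/3}$. We show that most of the noise merely shifts the window, and that $b_i$ lies in a much narrower one.

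\subsection{Why can nothing else help?}

The method of~\cite{SW} bounds low-degree prediction by joint cumulants of the noiseless labels. In a group of nearly equal output weights, orthogonality makes the quadratic part of the network nearly deterministic. This is the source of hardness. It also makes the neurons dependent, so the cumulants do not split over neurons.

We show that each cumulant is nevertheless of order $W$, as for independent neurons, and is essentially analytic in the inner products of the inputs. Hermite orthogonality then removes its low-order Taylor terms. A separate identity handles samples that occur twice, which correspond to squaring a label.

\section{Learning above the Threshold}\label{sec:upper}

We write $X\prec Y$ if $\Pr(|X|>d^{\delta}Y)\le d^{-C}$ for all fixed $\delta,C>0$ and large $d$. ``With high probability'' refers to the same failure probability, so we may take union bounds over polynomially many events.

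If $n<d^{1+\eps}$, then $\mathcal E$ is empty and the average label is a good enough predictor. Assume otherwise. We use $O(\log d)$ independent batches of $n$ samples each. The logarithmic factor is absorbed by running the proof with $0.9\eps$ in place of $\eps$.

Subtract from each label the label of a fresh sample, and divide by $\sqrt2\hs_2$. In this section the labels therefore have the form
\[
y=\sum_ja_j\psi(b_j^\top x)+\xi',\qquad \E\psi(g)=0,\quad \E[\psi(g)g^2]=1\quad(g\sim\N(0,1)),
\]
where $\xi'$ is centered and independent of $x$. By Gaussian concentration each moment of $y$ is bounded, and $\tau:=\E y^2\asymp1$. The estimators
\[
\hM=\frac1n\sum_sy_sx_sx_s^\top,\qquad \hT=\frac{\hs_2}{\sqrt{12}\,\hs_4\,n}\sum_sy_s\He_4(x_s)
\]
are unbiased for~\eqref{eq:moments}. We write $T_U$ for the restriction of $T$ to a subspace $U$. In the analysis we use coordinates in which $b_j=e_j$.

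\begin{lemma}\label{lem:conc}
Let $(w_s,x_s)$ be independent copies of $(w,x)$, where each moment of $w$ is bounded. For a fixed unit vector $v$ and a fixed subspace $U$ of dimension at most $k$,
\begin{gather*}
\Big\|\frac1n\sum_sw_sx_sx_s^\top-\E[wxx^\top]\Big\|\prec\sqrt{d/n},\qquad \norm{(\hT-T)(v,v,v,\cdot)}\prec\sqrt{d/n},\\
\norm{\hT_U-T_U}_{2,2}\prec k/\sqrt n+k^2/n.
\end{gather*}
\end{lemma}

\begin{proof}
Apply the matrix Bernstein inequality~\cite{Tropp} after truncation. The three summands have norms $\prec d$, $\prec\sqrt d$ and $\prec k^2$. Their variance parameters are $O(d)$, $O(d)$ and $O(k^2)$, by Cauchy--Schwarz and Gaussian hypercontractivity. For the last one, note that if $\norm Z_F=1$, each of the at most $k^2$ entries of $\He_4(x)_U(Z,\cdot,\cdot)$ has second moment at most $24$.
\end{proof}

Set $\theta=d^{\eps/10}\sqrt{d/n}$. With high probability $\norm{\hM-M}\le\theta$. In Steps 1--3 we fix $i\in\mathcal E$ and write
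\[
\alpha=|a_i|,\qquad k=d^{-\eps/4}\alpha\sqrt n.
\]
Since $n\alpha^2\ge d^{1+\eps}$, we have $k\ge d^{1/2+\eps/4}$ and $\theta=o(\alpha)$.

\subsection{Step 1: Confining a neuron to a spectral window}

\begin{proposition}\label{prop:window}
With high probability there is an interval $J\subseteq[-2\alpha,2\alpha]$ such that the spectral projector $P$ of $\hM$ on $J$ has rank at most $k$ and $\norm{(\Id-P)b_i}=o(1)$.
\end{proposition}

\begin{proof}
Call $j\le d$ \emph{heavy} if $|a_j|\ge d^{-1/4}$, and \emph{light} otherwise. There are at most $\sqrt d$ heavy indices. If $i$ is heavy, take $J=[a_i-\alpha/4,a_i+\alpha/4]$. By Weyl's inequality the rank is at most $|\{j:|a_j|\ge\alpha/2\}|\le4\sqrt d$. Also $\norm{(\Id-P)b_i}\le4\theta/\alpha$, so we are done.

Now let $i$ be light, so that $n\ge d^{3/2}$. Put $\Gamma=\sqrt{k/n}$ and $\nu=d^{1/4}/\sqrt n$. Then
\begin{equation}\label{eq:scales}
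\Gamma=o(\alpha),\qquad \max\{d/n,\ n^{-1/2},\ 1/(n\Gamma)\}\le\nu\le d^{-\eps/8}\Gamma.
\end{equation}
For $r\ge\Gamma$, at most $d^{-\eps/4}nr^2$ indices $j\le d$ satisfy $|a_j-a_i|\le r$. For $r\ge\alpha$ this follows from $d\le d^{-\eps}n\alpha^2$. For $r<\alpha$, definition~\eqref{eq:threshold} gives either $N_i(r)\le d^{-\eps}nr^2$ or $N_i(r)\le d^{-\eps/2}\alpha\sqrt n=d^{-\eps/4}n\Gamma^2$. Summing over dyadic values of $r$ gives
\begin{equation}\label{eq:stable}
\sum_{j\le d}\frac1{(a_j-a_i)^2+\Gamma^2}\le d^{-\eps/5}n.
\end{equation}

For $\gamma\in[\Gamma,1]$ define the deterministic numbers
\[
\omega=a_i+\ii\gamma,\qquad \mu=\frac\tau n\sum_j\frac1{a_j-\omega},\qquad z=\omega-\mu.
\]
By~\eqref{eq:stable}, $0\le\im\mu=o(\gamma)$ and $|\mu|=O(\sqrt{d/n})$. Let $G=(\hM-z)^{-1}$ and $\Lambda=|\frac\tau n\tr G-\mu|$. We claim that on the event $\Lambda\le\gamma/4$, every light $j$ satisfies
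\begin{equation}\label{eq:schur}
\frac1{G_{jj}}-\Big(a_j-z-\frac\tau n\tr G\Big)\prec\nu.
\end{equation}

\emph{Proof of~\eqref{eq:schur}.} Let $u$ be column $j$ of $\hM$ without its diagonal entry, and let $G'$ be the resolvent of the minor without row and column $j$. The Schur complement formula gives
\[
1/G_{jj}=\hM_{jj}-z-u^\top G'u,\qquad\text{where } \hM_{jj}-a_j\prec n^{-1/2}.
\]
The minor still depends on coordinate $j$ through the labels. Let $x_s'$ be $x_s$ without coordinate $j$, let $y_s'=y_s-a_j\psi(x_{sj})$, and let $G''$ be the resolvent of $\frac1n\sum_sy_s'x_s'x_s'^\top$. The two matrices differ by a centered matrix $V$, and $\norm V\prec|a_j|\sqrt{d/n}\le\nu$ by Lemma~\ref{lem:conc}. Hence $\norm{G''V}=o(1)$ and $G'=(\Id+G''V)^{-1}G''$.

Recall that $\norm G_F^2=\im\tr G/\im z$, likewise for $G'$, and that $|\tr G-\tr G'|\le1/\im z$. On our event it follows that $G$, $G'$ and $G''$ all have Frobenius norm $O(\sqrt n)$. By the resolvent identity,
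\begin{equation}\label{eq:trace}
\tfrac1n|\tr G-\tr G''|\le\tfrac2{n\gamma}+\tfrac1n\norm V\norm{G'}_F\norm{G''}_F\prec\nu.
\end{equation}

Condition on all $(x_s',y_s')$, which determine $G''$. Let $X$ have rows $x_s'^\top$, so $\norm X\prec\sqrt n$. Then $u=X^\top\chi/n$, where the variables $\chi_s=(y_s'+a_j\psi(x_{sj}))x_{sj}$ are independent. They have mean $c_1a_j$ and variance $w_s=y_s'^2+2a_jy_s'+c_2a_j^2$, for constants $c_1,c_2$. Each of their conditional moments is $\prec1$. Write $u=u_0+u_1$, where $u_0$ is the conditional mean. Then $\norm{u_0}\prec|a_j|\sqrt{d/n}\le\nu$. The large deviation bounds for linear and quadratic forms in independent variables (see~\cite{BK}) give
\[
\norm{G''u_1}\prec\frac{\norm{G''}_F}{\sqrt n},\qquad u_1^\top G''u_1-\frac1n\tr(G''\Sigma)\prec\frac{\norm{XG''X^\top}_F}{n^2}\prec\frac{\norm{G''}_F}n,
\]
where $\Sigma=\frac1n\sum_sw_sx_s'x_s'^\top$. These two bounds do not use the event $\Lambda\le\gamma/4$.

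By Lemma~\ref{lem:conc}, $\norm{\Sigma-\E\Sigma}_F\prec d/\sqrt n$. By Bessel's inequality, $\norm{\E\Sigma-(\E w)\Id}_F=O(1)$. Also $\E w=\tau+O(a_j^2)=\tau+O(d^{-1/2})$. Thus $\norm{\Sigma-\tau\Id}_F\prec1+d/\sqrt n$. On our event, Cauchy--Schwarz and~\eqref{eq:scales} now give
\[
u_1^\top G''u_1-\tfrac\tau n\tr G''\prec\nu.
\]
Moreover $\norm{G''u_1}\prec1$ and $\norm{G''u_0}\prec\nu/\gamma\le1$, so replacing $u_1$ by $u$ costs $\prec\nu$. Finally, $|u^\top(G'-G'')u|\le2\norm V\norm{G''u}^2\prec\nu$. Together with~\eqref{eq:trace}, this proves~\eqref{eq:schur}.

\emph{Continuity argument.} With high probability, \eqref{eq:schur} applies at all points of a grid in $[\Gamma,1]$ that contains both endpoints and has spacing at most $n^{-3}$. Suppose $\Lambda\le\gamma/4$ at a grid point. For light $j$ we then have
\begin{equation}\label{eq:diag}
|1/G_{jj}-(a_j-\omega)|\le\Lambda+o(\gamma)\le\gamma/2,
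\end{equation}
and so $|G_{jj}-(a_j-\omega)^{-1}|\le\gamma|a_j-\omega|^{-2}$. For heavy $j$ this difference is at most $3/\gamma$. Summing and using~\eqref{eq:stable},
\[
\frac\Lambda\gamma\le\tau d^{-\eps/5}+\frac{3\tau\sqrt d}{n\gamma^2}\le\tau d^{-\eps/5}+3\tau d^{-\eps/4}=o(1).
\]
At $\gamma=1$ we have $\Lambda=O(d/n)=o(1)$. Since $\Lambda$ is $O(d)$-Lipschitz in $\gamma$, induction down the grid gives $\Lambda=o(\Gamma)$ at $\gamma=\Gamma$.

Take $\gamma=\Gamma$ and put $\varphi(t)=(\im z)^2/|t-z|^2\in(0,1]$, so that $\varphi(\hM)=\im z\cdot\im G$. Equation~\eqref{eq:diag} with $j=i$ gives $\varphi(\hM)_{ii}=1-o(1)$. Also $\tr\varphi(\hM)\le\Gamma\frac n\tau(\im\mu+\Lambda)=o(k)$. The interval $J=\{\varphi\ge1/2\}$ lies within $o(\alpha)$ of $a_i$. Its projector has rank $o(k)$, and $\norm{(\Id-P)b_i}^2\le2(1-\varphi(\hM)_{ii})=o(1)$.
\end{proof}

\subsection{Step 2: Finding the neuron inside the window}

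The algorithm tries every subspace $U$ spanned by consecutive eigenvectors of $\hM$, and every $\lambda\in\frac1n\mathbb Z\cap[-1,1]$. Using a new batch for $\hT$, it solves a semidefinite program for a symmetric tensor $T'$ on $U$ with
\begin{equation}\label{eq:sdp}
\norm{T'-\hT_U}_{2,2}\le|\lambda|/1000,\qquad\norm{T'}_{1,3}\le4|\lambda|.
\end{equation}
If there is one, it draws $d^{C}$ standard Gaussian matrices $Z$ on $U$. For each $Z$ it records a candidate $(\lambda,v)$, where $v$ is a unit eigenvector of $T'(Z,\cdot,\cdot)$ whose eigenvalue has the largest absolute value.

\begin{lemma}\label{lem:round}
Let $U$ be the range of the projector in Proposition~\ref{prop:window}, and let $|\lambda-a_i|\le1/n$. With high probability, one of the resulting candidates is within $0.03$ of $\pm b_i$.
\end{lemma}

\begin{proof}
For a unit vector $w\in U$ we have $\norm{T(w,\cdot,\cdot,\cdot)}_F=\norm{Mw}\le2\alpha+\theta$. By Lemma~\ref{lem:conc} and the choice of $k$, $\norm{\hT_U-T_U}_{2,2}=o(\alpha)$. So $T_U$ is strictly feasible for~\eqref{eq:sdp}.

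Let $u=Pb_i/\norm{Pb_i}$. The matrix $T(u,u,\cdot,\cdot)$ is diagonal with entries $a_ju_j^2$, and $|a_j|u_j^2\le\norm{Mu}|u_j|=o(\alpha)$ for $j\ne i$. Hence every feasible $T'$ satisfies $\norm{T'(u,u,\cdot,\cdot)-a_iuu^\top}\le0.003\alpha$.

Write $Z=\zeta uu^\top+Z'$, where $\zeta=u^\top Zu$ is independent of $Z'$. The bound for Gaussian matrix series~\cite{Tropp} and Jensen's inequality give $\E\norm{T'(Z',\cdot,\cdot)}=O(\norm{T'}_{1,3}\sqrt{\log d})$. So this norm is at most $C_0\alpha\sqrt{\log d}$ with probability at least $1/2$. Independently, $\zeta\ge1000C_0\sqrt{\log d}$ with probability $d^{-O(1)}$. When both events occur, $T'(Z,\cdot,\cdot)/\zeta$ is within $0.004\alpha$ of $a_iuu^\top$. By the Davis--Kahan theorem, $v$ is then within $0.02$ of $\pm u$. For large $C$, some trial succeeds with high probability.
\end{proof}

\subsection{Step 3: Refining and testing the candidates}

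Let $P_\lambda$ be the spectral projector of $\hM$ on $[-3|\lambda|,3|\lambda|]$. For each candidate, the algorithm replaces $v$ by the normalization of $P_\lambda\hT(v,v,v,\cdot)$. It does so $\lceil\log n\rceil$ times, with a new batch each time. With one more batch, it accepts $(\lambda,v)$ if
\begin{equation}\label{eq:test}
|\lambda|\ge10^4\theta,\qquad\norm{\hM v-\lambda v}\le100\theta,\qquad\norm{\hT(v,v,v,\cdot)-\lambda v}\le100\theta.
\end{equation}

\begin{lemma}\label{lem:test}
With high probability, the following hold.
\begin{enumerate}
\item The candidate of Lemma~\ref{lem:round} ends within $8\theta/\alpha$ of $\pm b_i$ and is accepted.
\item For every accepted pair there is $j\le m$ with $|\lambda-a_j|\le102\theta$ and $\min_\pm\norm{v\pm b_j}\le500\theta/|\lambda|$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:conc}, all evaluations of $\hT(v,v,v,\cdot)$ have error at most $\theta$. Coordinate $j$ of $T(v,v,v,\cdot)$ equals $v_j^2(Mv)_j$.

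For the first claim, $\norm{MP_\lambda}\le4\alpha$ and $\norm{(\Id-P_\lambda)b_i}\le\theta/\alpha$. Let $v$ be a unit vector in the range of $P_\lambda$ with $e=\norm{v-b_i}\le0.03$. Then $T(v,v,v,\cdot)$ is within $4\alpha e^2$ of $a_iv_i^3b_i$. Up to sign, the next iterate is therefore within $9e^2+5\theta/\alpha\le e/3+5\theta/\alpha$ of $b_i$. So the final error is $e\le8\theta/\alpha$. At that point $\norm{T(v,v,v,\cdot)-a_iv}\le2\alpha e$, and
\[
\norm{(\hM-a_i)v}\le\norm{(\hM-a_i)P_\lambda(v-b_i)}+\norm{P_\lambda(\hM-a_i)b_i}\le5\alpha e+\theta.
\]
Thus~\eqref{eq:test} holds.

For the second claim, both $Mv$ and $T(v,v,v,\cdot)$ are within $101\theta$ of $\lambda v$. Hence the vector $(v_l-v_l^3)_l$ has norm at most $202\theta/|\lambda|$. Let $j$ maximize $|v_j|$. All other coordinates have $v_l^2\le1/2$, so together they have norm at most $404\theta/|\lambda|$. Finally, $|a_j-\lambda||v_j|\le101\theta$. In particular $a_j\neq0$.
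\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Keep a maximal set of accepted pairs whose vectors have pairwise inner products at most $1/2$ in absolute value. By Lemma~\ref{lem:test}, this leaves one pair $(\lambda_j,v_j)$ for each $j$ in a set $F$ with $\mathcal E\subseteq F\subseteq[m]$. This proves the first claim.

Use a singular value decomposition to find orthonormal vectors $\hat b_j$ that minimize $\sum_{j\in F}\lambda_j^2\norm{\hat b_j-v_j}^2$. Let $\sigma_e=\hs_2h_2+\sigma_{\ge4}$. The predictor is $\sum_{j\in F}\lambda_j\sigma_e(\hat b_j^\top x)$ plus the empirical estimate of the affine part of $f$. The latter has $L^2$ error at most $\theta$ with high probability.

Since $\sigma_e$ is even, we may give $b_j$ the sign that matches $v_j$. The $b_j$ are feasible in the minimization, so $\sum_F\lambda_j^2\norm{\hat b_j-b_j}^2=O(|F|\theta^2)$. Put $Q_{jl}=\inner{\hat b_j,b_l}$ and $R(t)=\sum_{q\ge2}\hs_q^2t^q$. Then
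\[
\Big\|\sum_{j\in F}\lambda_j\big(\sigma_e(\hat b_j^\top x)-\sigma_e(b_j^\top x)\big)\Big\|_{L^2}^2=2\sum_j\lambda_j^2\big(R(1)-R(Q_{jj})\big)-2\sum_{j\ne l}\lambda_j\lambda_lR(Q_{jl}).
\]
We have $|R(t)|\le Ct^2$, and $R(1)-R(t)\le C(1-t)$ because $\sigma$ is Lipschitz. The off-diagonal part of row $j$ or column $j$ of $Q$ has squared norm at most $1-Q_{jj}^2\le\norm{\hat b_j-b_j}^2$. Using $2|\lambda_j\lambda_l|\le\lambda_j^2+\lambda_l^2$, the display is $O(|F|\theta^2)$. Since $|\lambda_j-a_j|=O(\theta)$, we get
\[
\mathcal R(\hat f)\le C\sum_{j\notin F}a_j^2+C(1+|F|)\theta^2.
\]
Every $j\in F\setminus\mathcal E$ has $\theta^2\le a_j^2$, and the second claim follows.
\end{proof}

\section{Hardness below the Threshold}\label{sec:lower}

We first study one group of $W$ neurons, whose weights we index as $a_1,\dots,a_W$. Suppose that $|a_j-\bar a|\le r\le\alpha/2$ for all $j$, where $\alpha=|\bar a|>0$. Let $c=(a_j/\bar a)_j\in[1/2,3/2]^W$. Let $Q$ be uniform on the group $\{Q\in O(W):Qc=c\}$. Define
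\[
g_2(z)=\hs_2\sum_j(a_j-\bar a)h_2(z^j),\qquad g_4(z)=\sum_ja_j\sigma_{\ge4}(z^j),\qquad g=g_2+g_4,
\]
where $z^j$ is coordinate $j$ of $z\in\R^W$. Since $Q$ preserves $c^\top z$ and $\norm z$,
\begin{equation}\label{eq:split}
\sum_ja_j\sigma((Qz)^j)=g(Qz)+(\text{a function of $z$ that does not depend on }Q).
\end{equation}
Below, $z_0,z_1,\dots$ are independent standard Gaussian vectors in $\R^W$. Cumulants are taken over $Q$, and $L^p$ norms over the $z_s$.

\begin{proposition}\label{prop:cumulant}
There is $C=C(\sigma)$ with the following property. Let $D\ge2$ and $W\ge D^C$, and suppose
\begin{equation}\label{eq:small}
\max\big\{\sqrt n\,\alpha/W,\ \ r\sqrt{n/W},\ \ \alpha\sqrt W\big\}\le\delta\le1.
\end{equation}
If $0\le t<D$ and $s_1,\dots,s_t\in[n]$ take $p$ distinct values, then
\[
n^{p/2}\,\big\|\kappa\big(g_4(Qz_0),g(Qz_{s_1}),\dots,g(Qz_{s_t})\big)\big\|_{L^2}\le\alpha\,D^{C(t+1)}\delta^t.
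\]
\end{proposition}

\subsection{Step 1: Cumulants are close to polynomials}

The next lemma needs no differentiability of the activation.

\begin{lemma}\label{lem:analytic}
Let $D\ge2$, $1\le t\le D$ and $W\ge D^C$, where $C$ is a large absolute constant. For $l\le t$, let $F_l(z)=\sum_j\psi_{lj}(z^j)$, where the $\psi_{lj}$ are continuous and $|\psi_{lj}(u)|\le1+u^2$. For indices $s_l$, not necessarily distinct, let
\[
K=\kappa\big(F_1(Qz_{s_1}),\dots,F_t(Qz_{s_t})\big).
\]
For each integer $0\le q\le2t$ there is a polynomial $P$ in the $z_s$, of degree less than $2q$, with
\[
\norm{K-P}_{L^{2D}}\le D^{O(t)}W^{1-q/2}.
\]
Here $P=0$ when $q=0$.
\end{lemma}

\begin{proof}
Let the vectors involved be $z_1,\dots,z_p$, where $p\le t$. Let $Z$ be the matrix with these columns, and let $u_1,\dots,u_W\in\R^p$ be its rows. Define
\[
S_j(u)=\big((u^su^{s'}-\mathbf 1_{s=s'})_{s\le s'},\ c_ju\big)\in\R^\ell,\qquad w=\frac1W\sum_jS_j(u_j),
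\]
where $\ell\le2D^2$. The vector $w$ records $Z^\top Z$ and $Z^\top c$, so its level sets are the orbits of our group. The Gaussian measure is invariant under the group. Hence the law of $QZ$, for fixed $Z$, is the conditional law of a Gaussian matrix given $w$.

For small $\lambda\in\mathbb C^t$, weight the Gaussian measure by $\exp(\sum_l\lambda_lF_l(z_{s_l}))$. Let $I(\lambda,w)$ be the density, at the point $Ww$, of its image under $\sum_jS_j(u_j)$. The conditional moment generating function is $I(\lambda,w)/I(0,w)$. So, almost surely,
\begin{equation}\label{eq:cgf}
K=\partial_{\lambda_1}\cdots\partial_{\lambda_t}\log I(\lambda,w)\big|_{\lambda=0}.
\end{equation}
The Fourier transform of the image measure is $\prod_jm_j(\lambda,\ii\eta)$, where
\[
m_j(\lambda,\vartheta)=\E_{u\sim\N(0,\Id_p)}\exp\Big(\sum_l\lambda_l\psi_{lj}(u^{s_l})+\vartheta^\top S_j(u)\Big).
\]
On a complex ball of radius $D^{-O(1)}$, each $m_j$ is holomorphic and within $1/2$ of $1$. So $\Phi=\frac1W\sum_j\log m_j$ is holomorphic there, and its first three derivatives are bounded by $D^{O(1)}$ on half the ball. At the origin $\Phi=0$ and $\nabla_\vartheta\Phi=0$, and $H=\nabla_\vartheta^2\Phi$ is diagonal with entries in $[1/4,9/4]$.

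Choose $\rho=D^{-C_1}$ and $\rho'=D^{-C_2}$. Here $C_1$ is large, $C_2$ is large in terms of $C_1$, and $C$ is large in terms of $C_2$. For complex $\lambda,w$ of norm at most $\rho'$, put
\[
I_0(\lambda,w)=(2\pi)^{-\ell}\int_{[-\rho,\rho]^\ell}e^{W\Psi(\ii\eta)}\,d\eta,\qquad\Psi(\vartheta)=\Phi(\lambda,\vartheta)-\vartheta^\top w.
\]
In the next two paragraphs, exponents written $O(1)$ do not depend on $C_1$ or $C_2$.

\emph{The function $I_0$ has no zeros.} The map $\vartheta\mapsto\vartheta-H^{-1}\nabla\Psi(\vartheta)$ is a contraction of a ball of radius $D^{O(1)}\rho'$. So $\Psi$ has a critical point $\vartheta_*$ in this ball, and $|\Psi(\vartheta_*)|\le D^{O(1)}\rho'$. Translate the cube of integration along the segment from $0$ to $\vartheta_*$. By holomorphy, the derivative of the integral along this segment is a boundary integral. On those boundaries $\norm\eta\ge\rho$, so $\operatorname{Re}\Psi\le-\rho^2/10$. The translation therefore changes $I_0$ by at most $e^{-W\rho^2/10}$. On the translated cube,
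\[
\Psi(\vartheta_*+\ii\eta)=\Psi(\vartheta_*)-\tfrac12(1+e(\eta))\,\eta^\top H\eta,\qquad|e(\eta)|\le D^{O(1)}\rho\le\frac1{100\ell}.
\]
Use $|e^{-(1+b)x}-e^{-x}|\le e^{-(1-|b|)x}-e^{-x}$ for $x\ge0$, and compare with the Gaussian integral. This gives
\[
I_0=e^{W\Psi(\vartheta_*)}(2\pi W)^{-\ell/2}(\det H)^{-1/2}(1+e'),\qquad|e'|\le1/2.
\]
In particular $|\log|I_0||\le W\rho^2/60$. Thus $I_0$ has a holomorphic logarithm. By the Borel--Carath\'eodory inequality, $|\log I_0|=O(W)$ when $\norm\lambda,\norm w\le\rho'/2$.

\emph{For real $w$, $I$ is close to $I_0$.} If a real symmetric matrix $B$ has eigenvalues $\mu_k$, and $v$ has coordinates $v_k$ in its eigenbasis, then
\[
|\E e^{\ii(u^\top Bu+v^\top u)}|=\prod_k(1+4\mu_k^2)^{-1/4}\exp\Big(-\frac{v_k^2}{2(1+4\mu_k^2)}\Big).
\]
The polynomial $\eta^\top S_j(u)$ has $\norm B_F^2+\norm v^2\ge\norm\eta^2/4$. Hence $|m_j(0,\ii\eta)|\le e^{-\rho^2/20}$ for real $\eta$ outside the cube. Passing from $0$ to $\lambda$ changes $m_j$ by at most $D^{O(1)}\rho'$, so $|m_j(\lambda,\ii\eta)|\le e^{-\rho^2/25}$ there. To integrate this bound, consider any $p+2$ rows. The weighted measure of each row is dominated in absolute value by $2^p\N(0,2\Id_p)$. Under the latter Gaussian, the sum of their $S_j$ has density at most $\exp(D^{O(1)})$. Indeed, a rotation of the rows and a shear turn it into a Gaussian vector and an independent $p\times p$ Wishart matrix with $p+1$ degrees of freedom. By Plancherel's theorem, the product of these $m_j$ has $L^2(d\eta)$ norm at most $\exp(D^{O(1)})$. Apply Cauchy--Schwarz to two disjoint sets of $p+2$ rows, and the pointwise bound to all other rows. Fourier inversion gives $|I-I_0|\le e^{-W\rho^2/30}$. Therefore $|I/I_0-1|\le e^{-\sqrt W}$.

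\emph{Taylor expansion.} Define $K_0(w)$ by~\eqref{eq:cgf} with $I_0$ in place of $I$. By Cauchy's estimates in $\lambda$, $K_0$ is holomorphic and bounded by $D^{O(t)}W$ for $\norm w\le\rho'/2$. For real $w$ in this ball, $|K-K_0|\le D^{O(t)}e^{-\sqrt W}$. Let $P$ consist of the Taylor terms of $K_0$ of degree less than $q$ in $w$. Since $w$ is quadratic in $Z$, the degree of $P$ in $Z$ is less than $2q$. Cauchy's estimates along the line through $w$ bound $|K_0-P|$ by $D^{O(t)}W\norm w^q$ when $\norm w\le\rho'/4$. They bound $|P|$ by the same quantity when $\norm w>\rho'/4$. Hence
\[
|K-P|\le D^{O(t)}\big(W\norm w^q+e^{-\sqrt W}\big)+|K|\,\mathbf 1_{\norm w>\rho'/4}.
\]
By hypercontractivity, $\norm w$ has $L^k$ norm $O(Dk/\sqrt W)$ for every $k\ge2$. This bounds the first term as required. Taking $k=W^{1/4}$ also gives $\Pr(\norm w>\rho'/4)\le e^{-W^{1/4}}$. The moment formula for cumulants gives $|K|\le D^{O(t)}\prod_l(W+\norm{z_{s_l}}^2)$. So the last term has $L^{2D}$ norm at most $(DW)^{O(t)}e^{-W^{1/4}/(4D)}\le W^{-t}$.
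\end{proof}

\subsection{Step 2: Hermite orthogonality and repeated samples}

\begin{proof}[Proof of Proposition~\ref{prop:cumulant}]
Call the $t+1$ arguments of the cumulant \emph{slots}, and call the first one the \emph{root}. For a set $B$ of slots, let $K_B$ be their joint cumulant. A sample index is \emph{single} or \emph{double} if it occurs exactly once or exactly twice among $s_1,\dots,s_t$. Let $\E_s$ denote averaging over $z_s$.

\emph{Splitting the double indices.} Write the identity operator as $\prod_{s\text{ double}}(\E_s+(\Id-\E_s))$ and expand. Fix one of the resulting operators $\cO$; there are at most $2^t$ of them.

Let $s$ be double, let $Y=g(Qz_s)$, and let $R$ be a nonempty set of other slots. The product formula for cumulants~\cite{LS} states that
\[
\kappa(R,Y^2)=\kappa(R,Y,Y)+\sum_{R'\subseteq R}\kappa(R',Y)\,\kappa(R\setminus R',Y).
\]
By rotation invariance, $\E_sY^2$ does not depend on $Q$. So $\E_s$ annihilates the left side, and
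\begin{equation}\label{eq:cut}
\E_s\,\kappa(R,Y,Y)=-\sum_{R'\subseteq R}\E_s\big[\kappa(R',Y)\,\kappa(R\setminus R',Y)\big].
\end{equation}
Start with all slots in one block. Go through the double indices on which $\cO$ acts by $\E_s$, in increasing order. Whenever both slots of $s$ lie in one block, apply~\eqref{eq:cut} to that block. The set $R$ is nonempty, because every block contains the root or a slot of an index treated earlier.

In the end we have a signed sum of terms $\cO\prod_{B\in\pi}K_B$, where $\pi$ is a partition of the slots. Each term is determined by $\pi$ and the sequence of merges that undoes the splits. So there are at most $D^{O(t+1)}$ terms. In a given term, call a double index \emph{separated} if its slots lie in different blocks, and \emph{intact} otherwise. The number of blocks is at most one plus the number of separated indices. On an intact index $\cO$ acts by $\Id-\E_s$, and this affects only one block. Let $\cO_B$ be the product of these operators for the block $B$. The remaining factors of $\cO$ are contractions in $L^2$. By H\"older's inequality, the term has $L^2$ norm at most $\prod_{B\in\pi}\norm{\cO_BK_B}_{L^{2D}}$.

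\emph{Bounding one block.} Expand $g=g_2+g_4$ in each slot of $B$ whose index is single or separated. Such an index occurs only once in $B$. Consider one resulting cumulant $K$. Suppose that $q_2$ of these slots hold $g_2$, and that $q_4$ of them hold $g_4$, counting the root if it lies in $B$. Suppose that $B$ has $q_0$ intact indices.

The Hermite expansion of $\cO_BK$ has degree $2$ in the variable of each $g_2$ slot, and degree at least $4$ in the variable of each $g_4$ slot. In an intact variable it is even and has mean zero, so it has degree at least $2$. Thus $\cO_BK$ is orthogonal to all polynomials of degree less than $2q$, where $q=q_0+q_2+2q_4\le2|B|$.

Divide each $g_2$ slot by $C'r$ and every other slot by $C'\alpha$, where $C'=C'(\sigma)$, so that Lemma~\ref{lem:analytic} applies. (If $r=0$, the terms with $g_2$ vanish.) Let $P$ be the polynomial it provides. The polynomial $\cO_BP$ is orthogonal to $\cO_BK$, so $\norm{\cO_BP}_{L^2}\le\norm{\cO_B(K-P)}_{L^2}$. By hypercontractivity,
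\[
\norm{\cO_BK}_{L^{2D}}\le\big(2^{|B|}+(2D)^q\big)\norm{K-P}_{L^{2D}}\le D^{O(|B|)}W^{1-q/2}.
\]
Now undo the scaling and sum over the expansion. The block is bounded by $D^{O(|B|)}W$ times the following factors: $\alpha/W$ for the root, $\beta:=\alpha/W+r/\sqrt W$ for each single or separated slot, $\alpha^2/\sqrt W$ for each intact index, and $\alpha$ for each other slot.

\emph{Collecting the factors.} Each block contributes one factor $W$. Assign one of them to the root, which then contributes $\alpha$, and at most one to each separated index. Assign a factor $\sqrt n$ to each of the $p$ indices. By~\eqref{eq:small} and $r\le\alpha$, the contribution of an index is at most
\begin{align*}
\text{single:}\quad&\sqrt n\,\beta\le2\delta,\\
\text{separated:}\quad&\sqrt n\,W\beta^2\le2\delta\cdot2\alpha\sqrt W\le4\delta^2,\\
\text{intact:}\quad&\sqrt n\,\alpha^2/\sqrt W=(\sqrt n\,\alpha/W)(\alpha\sqrt W)\le\delta^2,\\
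\text{multiplicity }k\ge3:\quad&\sqrt n\,\alpha^k=(\sqrt n\,\alpha/W)(\alpha^2W)\alpha^{k-3}\le\delta^k.
\end{align*}
Multiplying these bounds and summing over the terms completes the proof.
\end{proof}

\subsection{Step 3: From cumulants to prediction error}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\mathcal H_1=\{i\in\mathcal H:na_i^2\le d^{1-\eps/2}\}$ and $\mathcal H_2=\mathcal H\setminus\mathcal H_1$. By Lemma~\ref{lem:info}, every predictor has expected risk at least $(1-o(1))\hs_4^2\sum_{\mathcal H_1}a_i^2$. Both claims therefore follow from
\begin{equation}\label{eq:goal}
\E\,\mathcal R(\hat f)\ge(1-o(1))\Big(\sum_{q\ge4}\hs_q^2\Big)\sum_{i\in\mathcal H_2}a_i^2.
\end{equation}

\emph{Forming groups.} For each $i\in\mathcal H_2$, definition~\eqref{eq:threshold} provides a radius $r_i$ such that $N_i=N_i(r_i)$ satisfies
\[
N_i\ge d^\eps nr_i^2,\qquad N_i^2\ge d^\eps na_i^2\ge d^{1+\eps/2}.
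\]
Since $N_i\le d$, we have $r_i\le d^{-\eps/4}|a_i|$. Hence $N_ia_i^2\le4$.

Select disjoint intervals $[a_i-r_i,a_i+r_i]$ greedily, in order of decreasing radius. For each selected $i$, form a cluster from the $N_i$ neurons whose weights lie in its interval. Every remaining neuron of $\mathcal H_2$ has weight within $2r_i$ of some selected $a_i$; add it to that cluster. Split each cluster into groups whose sizes $W$ lie between $\lceil d^{-\eps/4}N_i\rceil$ and twice that number. The groups are disjoint and cover $\mathcal H_2$. Each has $W\ge\sqrt d$ and satisfies~\eqref{eq:small} with $\bar a=a_i$, $r=2r_i$ and $\delta=O(d^{-\eps/8})$.

Generate the hidden weights as follows. Draw a uniform orthogonal matrix $B^0$, and let $B_S^0$ denote its rows in a group $S$. Replace $B_S^0$ by $Q_SB_S^0$, where the $Q_S$ are independent and distributed as $Q$ above. The result is still uniform. Let $x_0$ be the test input, and put
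\[
\phi_S=\sum_{j\in S}a_j\sigma_{\ge4}(b_j^\top x_0).
\]

\emph{One group.} Fix $S$. Condition on $B^0$, on all inputs, and on the rotations of the other groups. Put $z_s=B_S^0x_s$ and $Y_s=g(Q_Sz_s)$. By~\eqref{eq:split}, $\hat f(x_0)$ is a polynomial $F(Y+\xi)$ of degree less than $D:=\lfloor d^{c\eps}\rfloor+1$. For a multi-index $\mathbf k$, let $\kappa_{\mathbf k}$ be the joint cumulant of $\phi_S=g_4(Q_Sz_0)$ and $k_s$ copies of each $Y_s$. Comparing coefficients in $\E[\phi_Se^{\lambda^\top Y}]=\E[e^{\lambda^\top Y}]\sum_{\mathbf k}\kappa_{\mathbf k}\lambda^{\mathbf k}/\mathbf k!$ gives the first equality below. Gaussian integration by parts gives the second:
\[
\E[\phi_SF(Y+\xi)]=\sum_{|\mathbf k|<D}\frac{\kappa_{\mathbf k}}{\mathbf k!}\E[\partial^{\mathbf k}F(Y+\xi)]=\E[u_SF(Y+\xi)],\qquad
u_S=\sum_{|\mathbf k|<D}\frac{\kappa_{\mathbf k}\,\He_{\mathbf k}(\xi/\sqrt\Delta)}{\mathbf k!\,\Delta^{|\mathbf k|/2}}.
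\]
This is a dual form of the bound in~\cite{SW}. Now remove the conditioning. By orthogonality of the Hermite polynomials,
\[
\E u_S^2=\sum_{t<D}\frac1{t!\,\Delta^t}\sum_{s_1,\dots,s_t\in[n]}\E\,\kappa(\phi_S,Y_{s_1},\dots,Y_{s_t})^2.
\]
There are at most $t!$ patterns of equalities among $s_1,\dots,s_t$. A pattern with $p$ distinct values occurs at most $n^p$ times. For small $c$, Proposition~\ref{prop:cumulant} therefore gives
\begin{equation}\label{eq:u}
\E u_S^2\le\bar a^2D^{2C}\sum_{t\ge0}(D^{2C}\delta^2/\Delta)^t=o(W\bar a^2)=o(\E\phi_S^2),
\end{equation}
uniformly over the groups.

\emph{All groups together.} As functions of $x_0$, both $\phi_S$ and $u_S$ depend only on $B_S^0x_0$ and have Hermite degree at least $4$. So functions from different groups are orthogonal, and $f(x_0)-\phi_S$ is orthogonal to both $\phi_S$ and $u_S$. Let $\phi=\sum_S\phi_S$ and $u=\sum_Su_S$. By~\eqref{eq:u}, $\norm u_{L^2}=o(\norm\phi_{L^2})$. We showed that $\E[\hat f(x_0)(\phi-u)]=0$. Hence
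\[
\E\big[(f(x_0)-\hat f(x_0))(\phi-u)\big]=\E[\phi(\phi-u)]=(1-o(1))\E\phi^2.
\]
Cauchy--Schwarz gives $\E\,\mathcal R(\hat f)\ge(1-o(1))\E\phi^2$, which implies~\eqref{eq:goal}.
\end{proof}

\section{Conclusion}

For orthogonal networks with noisy labels, we found matching algorithmic and low-degree thresholds for every neuron. They are governed by the spacing of the output weights, which plays no role in the statistical threshold. A gap opens at width $\sqrt d$ for equal weights and at width $d^{3/4}$ for random weights.

Our lower bound uses the label noise, and both bounds use orthogonality. The noiseless model and independent Gaussian hidden weights are not covered. It also remains open whether gradient descent on a designed objective can reach the threshold~\eqref{eq:threshold}.

\appendix
\section{The Statistical Threshold}

We show by standard arguments that $d/a_i^2$ is the threshold when computation is unlimited.

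\begin{lemma}\label{lem:search}
Without the bound on running time, Theorem~\ref{thm:upper} holds with $\mathcal E=\{i:na_i^2\ge d^{1+\eps}\}$.
\end{lemma}

\begin{proof}
Take a $1/n$-net of the unit sphere of size $e^{O(d\log n)}$. For each pair $v,w$ in the net, estimate $T(v,v,v,w)$ by a median of means. The summands have bounded variance, so with high probability all errors are $O(\sqrt{d\log n/n})=o(\theta)$. Run test~\eqref{eq:test} on every grid value $\lambda$ and every $v$ in the net, computing its last norm as a maximum over $w$ in the net. For $i\in\mathcal E$, the pair nearest to $(a_i,b_i)$ is accepted. Every accepted pair still has $Mv$ and $T(v,v,v,\cdot)$ within $101\theta$ of $\lambda v$. So the second part of Lemma~\ref{lem:test} and the proof of Theorem~\ref{thm:upper} apply unchanged.
\end{proof}

\begin{lemma}\label{lem:info}
In the setting of Theorem~\ref{thm:lower}, every predictor has expected risk at least $(1-o(1))\hs_4^2\sum a_i^2$, where the sum is over $i$ with $na_i^2\le d^{1-\eps/2}$.
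\end{lemma}

\begin{proof}
Assume that the sum is nonzero. Let $\alpha^2=C'd^{1-\eps/2}/n$ and $S=\{j\le d:|a_j|\le\alpha\}$. For a large constant $C'$, either hypothesis of Theorem~\ref{thm:lower} gives $|S|\ge d/2$. Condition on all $b_j$ with $j\notin S$. Put $T_S=\sum_{j\in S}a_jb_j^{\otimes4}$ and $v=\norm{T_S}_F^2=\sum_{j\in S}a_j^2$. Projecting on Hermite degree four shows that the expected risk is at least
\[
\hs_4^2\Big(v-\E\,\norm{\E[T_S\mid\text{data}]}_F^2\Big).
\]
A uniform unit vector $b$ in dimension $|S|$ has $\norm{\E b^{\otimes4}}_F^2\le3/|S|^2$. So the prior mean satisfies $\norm{\E T_S}_F^2\le3v/|S|$.

The map $(b_j)_{j\in S}\mapsto T_S$ is $4\alpha$-Lipschitz in Frobenius norm. To see this, replace one tensor factor at a time; each of the four differences is a sum of orthogonal tensors. The map is also invariant under sign changes, so we may replace $O(|S|)$ by $SO(|S|)$ when computing its law. On this group an $L$-Lipschitz function is sub-Gaussian with variance proxy $O(L^2/|S|)$~\cite{Meckes}. Apply this to each linear functional of $T_S$. The variational formula for relative entropy gives
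\[
\norm{\E[T_S\mid\text{data}]-\E T_S}_F^2\le\frac{C\alpha^2}d\,\mathrm{KL}(\text{posterior}\,\|\,\text{prior}).
\]
The expected divergence is the mutual information. Comparing with the model in which the neurons of $S$ are replaced by their means bounds it by $Cnv$. The right side therefore has expectation $O(n\alpha^2v/d)=o(v)$.
\end{proof}

\end{document}
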